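\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm, booktabs, enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the parity criterion for sharp product bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

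\begin{document}
\maketitle

\begin{abstract}
When the marginal distributions are fixed, $|\E[X_1\cdots X_d]|$ is at most the expected product of comonotonic copies of $|X_1|,\dots,|X_d|$. For marginals with regular densities and finite $d$th moments, Blier-Wong and Chen proved that the resulting upper (resp.\ lower) bound is attained exactly when the vector of sign biases lies in the even (resp.\ odd) parity polytope at almost every magnitude level. We give a short, self-contained proof of this theorem, assuming only that the marginals are continuous and the bound is finite. The main step is a formula for the signs: an arc moves around a circle, and a sign is reversed whenever one uniformly chosen point enters or leaves the arc. This replaces the triangulation and measurable selection of the original proof. Whenever the criterion holds, it also gives an extremal coupling in closed form, in every dimension and for either bound.
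\end{abstract}

\section{Introduction}\label{sec:intro}

Marginal distributions do not determine a mixed moment, but they restrict its possible values. For given distribution functions $F_1,\dots,F_d$, $d\ge2$, the extent of this dependence uncertainty is described by
\begin{subequations}
\begin{align}
m_d^\times&:=\inf\{\E[X_1\cdots X_d]:\ X_i\sim F_i,\ 1\le i\le d\},\\
M_d^\times&:=\sup\{\E[X_1\cdots X_d]:\ X_i\sim F_i,\ 1\le i\le d\}.
\end{align}
\end{subequations}
For standardized marginals, these are the extreme correlations if $d=2$ and the extreme values of coskewness if $d=3$.

For nonnegative factors, the classical rearrangement inequalities show that comonotonicity solves the maximization problem; see \citet{tchen1980}, \citet{ruschendorf1980} and the survey of \citet{puccetti2015}. \citet{bernard2023} apply this fact to the absolute values and obtain
\begin{equation}\label{eq:universal}
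-B\le m_d^\times\le M_d^\times\le B,\qquad B:=\int_0^1\prod_{i=1}^dG_i^{-1}(u)\d u,
\end{equation}
where $|X_i|\sim G_i$. They show that both bounds are attained for marginals symmetric about zero. \citet[Theorems~1 and~2]{blierwong2026} characterize attainability without symmetry. Under a regularity assumption, $B$ (resp.\ $-B$) is attained iff, at almost every magnitude level, the probabilities of a positive sign form a point of the even (resp.\ odd) parity polytope.

The central step of their proof is to choose a joint law for the signs measurably in the level. They triangulate the polytope, which has $2^{d-1}$ vertices, and glue the barycentric coordinates of the simplices. They then verify the marginals with a density formula obtained by differentiating quantile functions. For necessity, they quote the equality case of the rearrangement inequality for strictly supermodular functions and construct conditional sign probabilities by the Doob--Dynkin lemma. Formulas for the optimizers are derived separately for $d=3$, and for $d\ge4$ through a recursion that calls for a feasible decomposition at each step.

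In this paper, we keep the separation of magnitudes and signs used in both works and simplify the proof in two ways. First, we write the signs down instead of selecting their law (Lemma~\ref{lem:arcs}). They record the changes in a binary sequence that starts and ends at zero, so the parity is automatically correct, and each marginal probability is a sum of at most two interval lengths. Second, we obtain necessity from one integration of tail probabilities and one difference quotient. Apart from basic facts about distribution functions, the proof uses only Tonelli's theorem and the fundamental theorem of calculus for Lipschitz functions. No densities appear, so it covers all continuous marginals with $B<\infty$.

Several ingredients have earlier sources. Integrating tail probabilities is the classical route to rearrangement inequalities, going back to Hoeffding; see \citet{tchen1980} and \citet{ruschendorf1980}. The linear description of the parity polytope is due to \citet{jeroslow1975}. It is also known that only one of its parity inequalities needs testing, and that the coordinate nearest to $1/2$ serves to find it; see \citet{zhang2012} and \citet[Theorem~4]{ermel2020}. Thus the membership test in Lemma~\ref{lem:arcs} is known, although we prove it along the way. Following the running parity is the idea behind the flow formulation of \citet{carr2005}, and reading many indicators off one uniform point is the idea of systematic sampling \citep{madow1949}. Our contribution is the explicit sequence of arcs, for which we know no earlier source, and the proof built on it.

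Section~\ref{sec:background} fixes notation and proves \eqref{eq:universal} with its equality conditions. Section~\ref{sec:main} constructs the signs and proves the theorem. Section~\ref{sec:iid} applies it to identical marginals, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:example} works through the construction in dimension four.

\section{Background and preliminaries}\label{sec:background}

\subsection{Preliminaries}

Write $[d]:=\{1,\dots,d\}$. A \emph{coupling} is a random vector $(X_1,\dots,X_d)$ with $X_i\sim F_i$ for all $i\in[d]$. The distribution function of $|X_i|$ is $G_i$, and $G_i^{-1}(u):=\inf\{y:G_i(y)\ge u\}$. The variables $U$ and $V$ are independent and uniform on $(0,1)$. To treat both bounds at once, we fix $\eps\in\{-1,+1\}$, with $\eps=+1$ for the upper bound and $\eps=-1$ for the lower.

\begin{assumption}\label{ass}
Each $F_i$ is continuous, and $B<\infty$.
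\end{assumption}

\citet{blierwong2026} require each $F_i$ to have connected support, a density that is positive on the interior of the support, and a finite $d$th absolute moment. This implies Assumption~\ref{ass}, since $B\le\prod_i\E[|X_i|^d]^{1/d}$ by H\"older's inequality.

Under Assumption~\ref{ass}, $X_i\ne0$ a.s.\ and $G_i$ is continuous. We therefore have the usual properties of the quantile transform: $G_i(G_i^{-1}(u))=u$ on $(0,1)$, the rank $G_i(|X_i|)$ is uniform, and $|X_i|=G_i^{-1}(G_i(|X_i|))$ a.s.

\subsection{Universal absolute-value bounds}

\begin{lemma}\label{lem:bound}
Under Assumption~\ref{ass}, every coupling satisfies $\eps\,\E[\prod_iX_i]\le B$. If equality holds, then
\[
\prod_{i=1}^d\sgn X_i=\eps\qquad\text{and}\qquad G_1(|X_1|)=\dots=G_d(|X_d|)\qquad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Let $Y_i:=G_i^{-1}(U)$. For $\bm t\in[0,\infty)^d$,
\begin{equation}\label{eq:tails}
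\p(|X_i|>t_i\text{ for all }i)\le\min_i\bigl(1-G_i(t_i)\bigr)=\p(Y_i>t_i\text{ for all }i).
\end{equation}
By Tonelli's theorem, the two sides integrate over $\bm t$ to $\E[\prod_i|X_i|]$ and $B$. Hence
\[
\eps\,\E\Bigl[\prod_iX_i\Bigr]\le\E\Bigl[\prod_i|X_i|\Bigr]\le B<\infty.
\]
Equality in the first step forces $\prod_i\sgn X_i=\eps$ a.s. Equality in the second forces equality in \eqref{eq:tails} for a.e.\ $\bm t$, and then for every $\bm t$ by right-continuity. In that case $(|X_i|)_i$ and $(Y_i)_i$ have the same law on $(0,\infty)^d$, and the ranks agree because $G_i(Y_i)=U$ for all $i$.
\end{proof}

\section{Sharp product bounds}\label{sec:main}

By Lemma~\ref{lem:bound}, the magnitudes in a coupling that attains $\eps B$ share one rank. We now describe what the marginals require of the signs at each rank, and then construct signs that meet these requirements.

\subsection{Sign bias and parity polytope}

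Following \citet{blierwong2026}, set
\[
H_i(u):=\p\bigl(X_i\ge0,\ G_i(|X_i|)\le u\bigr),\qquad u\in[0,1].
\]
This function depends only on $F_i$. Since the rank is uniform, $H_i(0)=0$ and $0\le H_i(u')-H_i(u)\le u'-u$ for $u<u'$. Hence $H_i(u)=\int_0^up_i(t)\d t$ for a Borel function $p_i:(0,1)\to[0,1]$ that equals $H_i'$ a.e. It is called the \emph{sign bias}. We write $\bm p_u:=(p_1(u),\dots,p_d(u))$ and $\bm H:=(H_1,\dots,H_d)$.

\begin{definition}[Parity polytope]
For $\bm s\in\{-1,+1\}^d$, let $v(\bm s):=(\id_{\{s_i=+1\}})_{i\in[d]}$. Define
\[
\Sigma_d^\eps:=\{\bm s\in\{-1,+1\}^d:\ s_1\cdots s_d=\eps\},\qquad P_d^\eps:=\conv\{v(\bm s):\bm s\in\Sigma_d^\eps\}.
\]
The sets $P_d^+$ and $P_d^-$ are the even- and odd-parity polytopes.
\end{definition}

Thus $P_d^\eps$ is the closed set of all vectors $\E[v(\bm S)]=(\p(S_i=+1))_{i\in[d]}$, where $\bm S$ is a random element of $\Sigma_d^\eps$.

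\subsection{Parity feasibility}\label{subsec:arcs}

Given $\bm x\in[0,1]^d$, we first round it to a sign vector $\bm\sigma\in\Sigma_d^\eps$. Take the first coordinate of $\bm x$ among those nearest to $1/2$, and move it to position $d$. For $k<d$, let $\sigma_k:=+1$ if $x_k\ge1/2$ and $\sigma_k:=-1$ otherwise. Let $\sigma_d:=\eps\sigma_1\cdots\sigma_{d-1}$. A random sign is positive with probability $x_k$ iff it differs from $\sigma_k$ with probability
\[
a_k:=|x_k-\id_{\{\sigma_k=+1\}}|.
\]
For $k<d$ we have $a_k=\min(x_k,1-x_k)$, so the choice of the last coordinate gives
\begin{equation}\label{eq:small}
a_k\le\min(a_d,1-a_d),\qquad k<d.
\end{equation}

Next, we define arcs on the circle $\R/\Z$. For $0\le k<d$, put
\begin{equation}\label{eq:arcs}
c_k:=a_1+\dots+a_k,\qquad b_k:=\min(c_k,a_d),\qquad
A_k:=\Bigl(\frac{c_k-b_k}{2},\frac{c_k+b_k}{2}\Bigr]\bmod 1,
\end{equation}
so that $A_0=\emptyset$, and put $A_d:=\emptyset$. The arc grows until its length is $a_d$, then slides around the circle, and finally disappears. For $z\in\R/\Z$, define $\bm\Psi(\bm x,z)$ by
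\begin{equation}\label{eq:signs}
\Psi_k(\bm x,z):=\begin{cases}-\sigma_k,&z\in A_{k-1}\triangle A_k,\\ \phantom{-}\sigma_k,&\text{otherwise},\end{cases}\qquad k\in[d],
\end{equation}
and restore the original order of the coordinates. The map $\bm\Psi$ is Borel: the reordering and $\bm\sigma$ are constant on each of finitely many Borel sets, and on these the endpoints in \eqref{eq:arcs} are continuous in $\bm x$. We regard $V$ as a uniform point of the circle.

\begin{lemma}\label{lem:arcs}
The map $\bm\Psi$ takes values in $\Sigma_d^\eps$. For $\bm x\in[0,1]^d$, the following are equivalent:
\[
\textup{(i)}\ \ \bm x\in P_d^\eps;\qquad
\textup{(ii)}\ \ a_d\le a_1+\dots+a_{d-1};\qquad
\textup{(iii)}\ \ \E[v(\bm\Psi(\bm x,V))]=\bm x.
\]
\end{lemma}

\begin{proof}
The sequence $\id_{A_0}(z),\dots,\id_{A_d}(z)$ starts and ends at $0$, so it changes an even number of times. Hence \eqref{eq:signs} reverses an even number of signs of $\bm\sigma$, and $\bm\Psi\in\Sigma_d^\eps$. In particular, (iii) implies (i).

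Assume (i), and write $\bm x=\E[v(\bm S)]$ with $\bm S\in\Sigma_d^\eps$. As $\bm S$ and $\bm\sigma$ have the same product, $\{S_d\ne\sigma_d\}\subseteq\bigcup_{k<d}\{S_k\ne\sigma_k\}$. The union bound gives (ii).

Assume (ii). For (iii), we must show that $A_{k-1}\triangle A_k$ has length $a_k$. For $k=d$, its length is $b_{d-1}$, which equals $a_d$ by (ii). For $k<d$, the definition of $b_k$ and \eqref{eq:small} give
\[
0\le b_k-b_{k-1}\le a_k,\qquad a_k\le b_k,\qquad a_k+b_{k-1}+b_k\le1+a_d\le2.
\]
Therefore the endpoints $\ell_k:=(c_k-b_k)/2$ and $r_k:=(c_k+b_k)/2$ satisfy
\[
\ell_{k-1}\le\ell_k\le r_{k-1}\le r_k\le\ell_{k-1}+1.
\]
So $A_{k-1}\triangle A_k$ is the disjoint union of the arcs $(\ell_{k-1},\ell_k]$ and $(r_{k-1},r_k]$. Since $\ell_k+r_k=c_k$, their total length is $c_k-c_{k-1}=a_k$.
\end{proof}

\subsection{Attainability of the maximizer and minimizer}

The cases $\eps=+1$ and $\eps=-1$ of the next result contain Theorems~1 and~2 of \citet{blierwong2026}. Construction (a) is the closed form, and construction (b) is theirs. To state the latter, call Borel functions $w_{\bm s}$ on $(0,1)$, $\bm s\in\Sigma_d^\eps$, \emph{admissible weights} if, for a.e.\ $u$, they are nonnegative, sum to one, and satisfy $\sum_{\bm s}w_{\bm s}(u)v(\bm s)=\bm p_u$.

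\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}[(1)]
\item Some coupling satisfies $\E[X_1\cdots X_d]=\eps B$.
\item $\bm p_u\in P_d^\eps$ for a.e.\ $u\in(0,1)$.
\end{enumerate}
In that case, $M_d^\times=B$ if $\eps=+1$, and $m_d^\times=-B$ if $\eps=-1$. Moreover, the weights $w_{\bm s}(u):=\p(\bm\Psi(\bm p_u,V)=\bm s)$ are then admissible, and $X_i:=S_i\,G_i^{-1}(U)$, $i\in[d]$, is a coupling that attains $\eps B$ for either of the following choices of $\bm S$:
\begin{enumerate}[(a)]
\item $\bm S:=\bm\Psi(\bm p_U,V)$.
\item $\bm S:=\bm s^{(k)}$ on $\{W_{k-1}(U)<V\le W_k(U)\}$, where $\bm s^{(1)},\bm s^{(2)},\dots$ is any ordering of $\Sigma_d^\eps$ and $W_k:=\sum_{j\le k}w_{\bm s^{(j)}}$ for any admissible weights.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). By Lemma~\ref{lem:bound}, the sign vector $\bm S$ of the coupling lies in $\Sigma_d^\eps$ a.s., and the ranks $G_i(|X_i|)$ a.s.\ equal one uniform variable $R$. Hence, for $0<u<u'<1$,
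\[
\frac{\bm H(u')-\bm H(u)}{u'-u}=\E\bigl[v(\bm S)\mid u<R\le u'\bigr]\in P_d^\eps.
\]
Since $P_d^\eps$ is closed, letting $u'\downarrow u$ gives (2).

Assume (2). The stated weights are Borel by Tonelli's theorem and admissible by Lemma~\ref{lem:arcs}. For a.e.\ fixed value $u$ of $U$, both (a) and (b) produce a random element of $\Sigma_d^\eps$ whose $i$th sign is positive with probability $p_i(u)$. For (a) this is Lemma~\ref{lem:arcs}, and for (b) it is admissibility. Integrating gives
\[
\p(S_i=+1,\ U\le u)=H_i(u),\qquad \p(S_i=-1,\ U\le u)=u-H_i(u).
\]
Thus $(S_i,U)$ has the law of $(\sgn Z,G_i(|Z|))$ with $Z\sim F_i$, and so $X_i=S_iG_i^{-1}(U)$ has the law of $Z$. Finally, $\prod_iX_i=\eps\prod_iG_i^{-1}(U)$ a.s., which has mean $\eps B$. This proves (1), and the coupling is optimal by Lemma~\ref{lem:bound}.
\end{proof}

\begin{remark}
Once $\bm p_U$ is known, construction (a) takes $O(d)$ arithmetic operations, counting comparisons and reductions modulo $1$. It never lists the $2^{d-1}$ sign patterns.
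\end{remark}

\begin{remark}
The density formula for the sign bias in \citet{blierwong2026} was not needed above, but it is easily recovered. Suppose that $F_i$ has density $f_i$, and let $\rho_i(y):=f_i(y)/(f_i(y)+f_i(-y))$, with $0/0:=0$. Since $|X_i|$ has density $f_i(y)+f_i(-y)$ on $(0,\infty)$,
\[
H_i(u)=\E\bigl[\rho_i(|X_i|)\id_{\{G_i(|X_i|)\le u\}}\bigr]=\int_0^u\rho_i(G_i^{-1}(t))\d t.
\]
Hence $p_i=\rho_i\circ G_i^{-1}$ a.e.
\end{remark}

\section{Identical marginal distributions}\label{sec:iid}

The test in Lemma~\ref{lem:arcs}(ii) also yields the thresholds of \citet[Proposition~2]{blierwong2026} in one computation.

\begin{corollary}
Let Assumption~\ref{ass} hold with $F_1=\dots=F_d$, and let $p$ be the common sign bias.
\begin{enumerate}[(1)]
\item For even $d$, the value $B$ is always attained, and $-B$ is attained iff $1/d\le p\le1-1/d$ a.e.
\item For odd $d$, the value $B$ is attained iff $p\ge1/d$ a.e., and $-B$ is attained iff $p\le1-1/d$ a.e.
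\end{enumerate}
\end{corollary}

\begin{proof}
Fix $u$, let $q:=\min(p(u),1-p(u))$, and apply Lemma~\ref{lem:arcs} to $\bm x=\bm p_u$. Then $a_k=q$ and $\sigma_k=\sigma_1$ for $k<d$, where $\sigma_1=+1$ iff $p(u)\ge1/2$. If $\sigma_1^d=\eps$, then $a_d=q$ and (ii) holds. Otherwise $a_d=1-q$, and (ii) reads $q\ge1/d$. The four assertions now follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For continuous marginals with $B<\infty$, the parity criterion of \citet{blierwong2026} rests on two elementary facts. Attaining a universal bound forces the magnitudes to share a rank, which places the difference quotients of $\bm H$ in the parity polytope. Conversely, every point of that polytope is realized by the arcs \eqref{eq:arcs} and one uniform point. The argument does not treat marginals with atoms, and it does not determine $m_d^\times$ or $M_d^\times$ when the corresponding criterion fails.

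\begin{thebibliography}{99}

\bibitem[Bernard et~al.(2023)]{bernard2023}
Bernard, C., Chen, J., R\"uschendorf, L., and Vanduffel, S. (2023).
Coskewness under dependence uncertainty.
\emph{Statistics \& Probability Letters}, 199. arXiv:2303.17266.

\bibitem[Blier-Wong and Chen(2026)]{blierwong2026}
Blier-Wong, C. and Chen, J. (2026).
Sharp bounds for products of dependent random variables.
arXiv:2604.22667.

\bibitem[Carr and Konjevod(2005)]{carr2005}
Carr, R.~D. and Konjevod, G. (2005).
Polyhedral combinatorics.
In Greenberg, H.~J., editor, \emph{Tutorials on Emerging Methodologies and Applications in Operations Research}, chapter~2. Springer.

\bibitem[Ermel and Walter(2020)]{ermel2020}
Ermel, D. and Walter, M. (2020).
Parity polytopes and binarization.
\emph{Discrete Applied Mathematics}, 272. Theorem numbering as in arXiv:1803.10561.

\bibitem[Jeroslow(1975)]{jeroslow1975}
Jeroslow, R.~G. (1975).
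On defining sets of vertices of the hypercube by linear inequalities.
\emph{Discrete Mathematics}, 11(2):119--124.

\bibitem[Madow(1949)]{madow1949}
Madow, W.~G. (1949).
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20(3):333--354.

\bibitem[Puccetti and Wang(2015)]{puccetti2015}
Puccetti, G. and Wang, R. (2015).
Extremal dependence concepts.
\emph{Statistical Science}, 30(4):485--517.

\bibitem[R\"uschendorf(1980)]{ruschendorf1980}
R\"uschendorf, L. (1980).
Inequalities for the expectation of $\Delta$-monotone functions.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 54(3):341--349.

\bibitem[Tchen(1980)]{tchen1980}
Tchen, A.~H. (1980).
Inequalities for distributions with given marginals.
\emph{Annals of Probability}, 8(4):814--827.

\bibitem[Zhang and Siegel(2012)]{zhang2012}
Zhang, X. and Siegel, P.~H. (2012).
Adaptive cut generation algorithm for improved linear programming decoding of binary linear codes.
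\emph{IEEE Transactions on Information Theory}, 58(10). arXiv:1105.0703.

\end{thebibliography}

\appendix

\section{Example}\label{app:example}

Take $d=4$, $\eps=+1$ and $\bm x=(0.7,0.7,0.8,0.4)$. The last coordinate is already the nearest to $1/2$, so $\bm\sigma=(+,+,+,+)$ and $(a_1,\dots,a_4)=(0.3,0.3,0.2,0.6)$. Condition (ii) of Lemma~\ref{lem:arcs} holds because $0.6\le0.8$. The arcs are
\[
A_0=\emptyset,\qquad A_1=(0,0.3],\qquad A_2=(0,0.6],\qquad A_3=(0.1,0.7],\qquad A_4=\emptyset.
\]
Table~\ref{tab:example} lists the resulting signs. Each pattern has product $+1$, and the four coordinates are positive with probabilities $0.7$, $0.7$, $0.8$ and $0.4$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Range of $V$ & $(\id_{A_0}(V),\dots,\id_{A_4}(V))$ & $\bm\Psi(\bm x,V)$ & Probability\\
\midrule
$(0,0.1]$   & $(0,1,1,0,0)$ & $(-,+,-,+)$ & $0.1$\\
$(0.1,0.3]$ & $(0,1,1,1,0)$ & $(-,+,+,-)$ & $0.2$\\
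$(0.3,0.6]$ & $(0,0,1,1,0)$ & $(+,-,+,-)$ & $0.3$\\
$(0.6,0.7]$ & $(0,0,0,1,0)$ & $(+,+,-,-)$ & $0.1$\\
$(0.7,1)$   & $(0,0,0,0,0)$ & $(+,+,+,+)$ & $0.3$\\
\bottomrule
\end{tabular}
\caption{The signs \eqref{eq:signs} for $\bm x=(0.7,0.7,0.8,0.4)$ and $\eps=+1$.}
\label{tab:example}
\end{table}

\end{document}
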